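\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=red,urlcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\calA}{\mathcal A}
\newcommand{\Ah}{\mathbb A}
\newcommand{\Ih}{\mathcal I_h}
\newcommand{\Th}{\mathcal T_h}

\title[Mass lumping for spectral fractional elliptic equations]
{A short proof of the lumped mass error estimate for spectral fractional
elliptic equations based on operator monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\calA$ be a symmetric second order elliptic operator with Dirichlet
boundary conditions and full elliptic regularity on a polyhedral domain
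$\Omega\subset\R^d$, $d=1,2,3$, and let $0<\alpha<1$. Harizanov, Lazarov,
Marinov, Margenov and Pasciak bounded the $L^2$ error of the lumped mass linear
finite element approximation of $\calA^{-\alpha}f$, with nodal data, by
$C(h^{2\alpha}+h^s)\|f\|_{H^s(\Omega)}$ for $s>d/2$. We give a short proof of
this estimate. The standard Galerkin and quadrature bounds for the
non-fractional problem are written as operator inequalities, and the
L\"owner--Heinz inequality, whose proof is included, carries them over to
fractional powers. No error estimates for shifted problems are needed. The
proof works on shape-regular meshes and gives a constant independent of
$\alpha$.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

\subsection{The spectral fractional elliptic problem}
Let $\Omega\subset\R^d$, $d=1,2,3$, be a bounded Lipschitz polyhedral domain
and let $0<a_0\le a(x)\le a_1$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for
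the inner product and norm of $L^2(\Omega)$, and set
\[
a(v,\theta)=\int_\Omega a(x)\nabla v\cdot\nabla\theta\,dx,
\qquad \|v\|_a=a(v,v)^{1/2}.
\]
The solution operator $T:L^2(\Omega)\to H^1_0(\Omega)$ is given by
\[
a(Tf,\theta)=(f,\theta)\quad\text{for all }\theta\in H^1_0(\Omega).
\]
It is compact, self-adjoint and positive on $L^2(\Omega)$. With
$\calA=T^{-1}$ and $0<\alpha<1$, the equation $\calA^\alpha u=f$ has the
solution $u=T^\alpha f$, where powers are defined by eigenfunction expansion.
Throughout we assume full elliptic regularity:
\begin{equation}\label{fullreg}
\|Tf\|_{H^2(\Omega)}\le C\|f\|\quad\text{for all }f\in L^2(\Omega).
\end{equation}

\subsection{The lumped mass scheme}
Let $\Th$ belong to a shape-regular family of conforming simplicial partitions
of $\Omega$, with element diameters $h_\tau$ and $h=\max h_\tau$. Let
$\widetilde V_h$ be the space of continuous piecewise linear functions,
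$V_h=\widetilde V_h\cap H^1_0(\Omega)$, and
$\Ih:C^0(\overline\Omega)\to\widetilde V_h$ the nodal interpolant. The vertex
quadrature rule gives the lumped mass inner product
\[
(v,w)_h=\int_\Omega\Ih(vw)\,dx,\qquad \|v\|_h=(v,v)_h^{1/2},
\qquad v,w\in\widetilde V_h .
\]
The Galerkin solution operator $T_h:L^2(\Omega)\to V_h$ and the lumped mass
solution operator $L_h:V_h\to V_h$ are determined by
\begin{equation}\label{TL}
a(T_hf,\theta)=(f,\theta),\qquad a(L_hv,\theta)=(v,\theta)_h
\quad\text{for all }\theta\in V_h.
\end{equation}
Thus $\Ah=L_h^{-1}$ is the lumped mass discretization of $\calA$. For
$f\in C^0(\overline\Omega)$, let $f_h\in V_h$ agree with $f$ at the interior
nodes. The semi-discrete solution is
\begin{equation}\label{uh}
u_h=\Ah^{-\alpha}f_h=L_h^\alpha f_h .
\end{equation}
Our subject is the estimate
\begin{equation}\label{main}
\|\calA^{-\alpha}f-u_h\|\le C(h^{2\alpha}+h^s)\|f\|_{H^s(\Omega)},
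\qquad s>d/2,
\end{equation}
in which no boundary condition is imposed on $f$. It is the main theorem of
Harizanov, Lazarov, Marinov, Margenov and Pasciak \cite{HLMMP}. Working with
quasi-uniform meshes, they prove it for $d=2$ and $s=1+\gamma$ (Theorem~4.2
there) and state it for $d=1,3$ (Remark~4.1 there).

\subsection{Existing approaches}
Four lines of earlier work are relevant.

(1) For the consistent mass method, the bound
$\|T^\alpha-T_h^\alpha\|\le Ch^{2\alpha}$ is due to Fujita and Suzuki
\cite[Theorem~5.2]{FS}; see also \cite{MU}. Bonito and Pasciak \cite{BP} treat
smoother data and lower elliptic regularity.

(2) The proof of \eqref{main} in \cite{HLMMP} integrates the errors of the
shifted problems $(\mu+\calA)w=f$ over $\mu>0$. An energy argument and a
duality argument, both uniform in $\mu$, give the Fujita--Suzuki bound after
the integral is split in two. A second energy argument compares the lumped and
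consistent shifted problems, and the resulting integral is split in three.

(3) Almeida-Sousa, Bolin and Simas \cite{ABS} analyze finite element and box
schemes in a wider setting, which allows all positive powers, a class of
discrete inner products, and quadrature in the bilinear form. Their analysis
is on quasi-uniform meshes. It combines the known consistent mass estimate
with inverse inequalities and a contour integral. Their finite element scheme
has the form of the auxiliary scheme in Subsection~\ref{ss:exact}. Covariance
operators are treated in \cite{ABS2}.

(4) The monotonicity of $t^\alpha$ on positive operators is due to L\"owner
\cite{Loewner} and Heinz \cite{Heinz}. It yields
$\|A^\alpha-B^\alpha\|\le\|A-B\|^\alpha$ by comparing $A$ with $B+\delta$,
$\delta=\|A-B\|$; see \cite[Theorem~X.1.1]{Bhatia}. We borrow this device.
B{\ae}rland, Kuchta and Mardal \cite{BKM} applied the L\"owner--Heinz
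inequality to discrete fractional Laplacians in the analysis of multigrid
preconditioners.

\subsection{Outline and contribution}
The norm inequality in (4) cannot be applied to $T$ and $L_h$ in
$L^2(\Omega)$, since $L_h$ is in general not self-adjoint for that inner
product. Our contribution is to use monotonicity in two inner products. We
compare $T$ with $T_h$ in $L^2(\Omega)$, using the exponent $\alpha$, and
$T_h$ with $L_h$ in the energy inner product, using the exponent $\alpha-1$.
The two comparisons join into the single chain \eqref{chain}, which replaces
all the estimates for shifted problems. The Fujita--Suzuki bound is not used;
it is a part of this chain.

Section~\ref{s:basic} recalls the standard facts we need.
Section~\ref{s:error} proves \eqref{main}, and then the error bound of
\cite{HLMMP} for the fully discrete scheme based on best uniform rational
approximation (BURA). Unless stated otherwise, $C$ depends only on $\Omega$,
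$a$, $s$ and the shape regularity.

\section{Operator monotonicity and basic finite element estimates}
\label{s:basic}

\subsection{Monotonicity of fractional powers}
For self-adjoint operators on a Hilbert space, $A\le B$ means
$\langle Ax,x\rangle\le\langle Bx,x\rangle$ for all $x$. A scalar stands for
the corresponding multiple of the identity. We include the usual proof of the
following lemma.

\begin{lemma}[L\"owner--Heinz]\label{l:LH}
Let $0\le A\le B$ be bounded self-adjoint operators and $0<\alpha<1$. Then
$A^\alpha\le B^\alpha$. If $A$ has a bounded inverse, then also
$B^{\alpha-1}\le A^{\alpha-1}$.
\end{lemma}

\begin{proof}
For $\mu>0$ we have $(\mu+B)^{-1}\le(\mu+A)^{-1}$, because
\[
\langle(\mu+A)^{-1}x,x\rangle
=\max_y\big\{2\langle x,y\rangle-\langle(\mu+A)y,y\rangle\big\}.
\]
Both claims now follow from the formulas, with $c=\sin(\pi\alpha)/\pi$,
\[
t^{\alpha}=c\int_0^\infty\Big(1-\frac{\mu}{\mu+t}\Big)\mu^{\alpha-1}\,d\mu,
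\qquad
t^{\alpha-1}=c\int_0^\infty\frac{\mu^{\alpha-1}}{\mu+t}\,d\mu. \qedhere
\]
\end{proof}

\subsection{Interpolation, quadrature and Galerkin errors}
For $d/2<s\le2$ we use the standard interpolation bounds (see \cite{DS} for
non-integer $s$)
\begin{equation}\label{interp}
\begin{aligned}
\|f-\Ih f\|&\le Ch^s\|f\|_{H^s(\Omega)},\\
\|\nabla(f-\Ih f)\|&\le Ch^{s-1}\|f\|_{H^s(\Omega)}\quad\text{if }s\ge1.
\end{aligned}
\end{equation}

Let $q(v,w)=(v,w)_h-(v,w)$ be the quadrature error on $\widetilde V_h$. If
$x\in\tau$ has barycentric coordinates $b_i$ with respect to the vertices
$P_i$ of $\tau$, then
\[
\Ih(v^2)(x)-v(x)^2=\sum_i b_i\big(v(P_i)-v(x)\big)^2 .
\]
The right side lies between $0$ and $h_\tau^2|\nabla v(x)|^2$. Integration
gives the familiar bound (cf.\ \cite[Chapter~15]{Thomee})
\begin{equation}\label{quad}
0\le q(v,v)\le\sum_{\tau\in\Th}h_\tau^2\|\nabla v\|_{L^2(\tau)}^2
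\quad\text{for all }v\in\widetilde V_h .
\end{equation}
In particular $\|v\|\le\|v\|_h$. Moreover, for $d/2<s\le2$,
\begin{equation}\label{eta}
q(\Ih f,\Ih f)^{1/2}\le Ch^{\min(s,1)}\|f\|_{H^s(\Omega)}.
\end{equation}
For $s\ge1$ this is immediate from \eqref{interp} and \eqref{quad}. If $s<1$,
then $d=1$, and we sum over $\tau=[x,y]$ the scaled Sobolev inequality
\[
h_\tau^2\|(\Ih f)'\|_{L^2(\tau)}^2=h_\tau|f(y)-f(x)|^2
\le Ch_\tau^{2s}|f|_{H^s(\tau)}^2 .
\]

By \eqref{TL}, $T_h$ is self-adjoint and non-negative on $L^2(\Omega)$. On
$V_h$, both $T_h$ and $L_h$ are self-adjoint and positive definite for
$a(\cdot,\cdot)$, and $L_h$ is also self-adjoint for $(\cdot,\cdot)_h$. A
function of either operator is determined by its eigenvalues and eigenspaces,
so it does not depend on which of these inner products is used.

\begin{lemma}\label{l:order}
There is a number $\delta=Ch^2>0$ such that $q(v,v)\le\delta\|v\|_a^2$ for all
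$v\in V_h$, and
\begin{alignat}{2}
T_h&\le T\le T_h+\delta&\qquad&\text{in }L^2(\Omega),\label{order1}\\
T_h&\le L_h\le T_h+\delta&&\text{in }\big(V_h,a(\cdot,\cdot)\big).\label{order2}
\end{alignat}
\end{lemma}

\begin{proof}
By Galerkin orthogonality, \eqref{interp} and \eqref{fullreg},
\[
((T-T_h)f,f)=\|Tf-T_hf\|_a^2\le\|Tf-\Ih Tf\|_a^2\le Ch^2\|f\|^2 .
\]
By \eqref{TL} and \eqref{quad}, $a((L_h-T_h)v,v)=q(v,v)$ lies between $0$ and
$a_0^{-1}h^2\|v\|_a^2$.
\end{proof}

\section{Error estimates for the lumped mass approximations}\label{s:error}

\subsection{Lumped mass method with exactly integrated data}\label{ss:exact}
Define $Q_h:L^2(\Omega)\to V_h$ by
\[
(Q_hf,\theta)_h=(f,\theta)\quad\text{for all }\theta\in V_h .
\]
Then $L_hQ_h=T_h$ by \eqref{TL}. We first treat the scheme \eqref{uh} with
$Q_hf$ in place of $f_h$.

\begin{proposition}\label{p:exact}
Let $\delta$ be as in Lemma~\ref{l:order} and $0<\alpha<1$. Then
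\[
\|T^\alpha f-L_h^\alpha Q_hf\|\le\delta^\alpha\|f\|
\quad\text{for all }f\in L^2(\Omega).
\]
\end{proposition}

\begin{proof}
Set $G=L_h^\alpha Q_h=L_h^{\alpha-1}T_h$. By \eqref{order2} and
Lemma~\ref{l:LH},
\[
(T_h+\delta)^{\alpha-1}\le L_h^{\alpha-1}\le T_h^{\alpha-1}
\qquad\text{in }\big(V_h,a(\cdot,\cdot)\big).
\]
For any operator $B$ on $V_h$ and $f,g\in L^2(\Omega)$ we have
$(BT_hf,g)=a(BT_hf,T_hg)$. So the map $B\mapsto BT_h$ takes $a$-self-adjoint
operators on $V_h$ to self-adjoint operators on $L^2(\Omega)$, and preserves
their order. Hence $G$ is self-adjoint and
\[
(T_h+\delta)^{\alpha-1}T_h\le G\le T_h^\alpha\qquad\text{in }L^2(\Omega).
\]
For $t\ge0$,
\[
(t+\delta)^{\alpha-1}t=(t+\delta)^\alpha-\delta(t+\delta)^{\alpha-1}
\ge(t+\delta)^\alpha-\delta^\alpha .
\]
This proves the two middle inequalities in
\begin{equation}\label{chain}
T^\alpha-\delta^\alpha\ \le\ (T_h+\delta)^\alpha-\delta^\alpha\ \le\ G
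\ \le\ T_h^\alpha\ \le\ T^\alpha .
\end{equation}
The outer two follow from \eqref{order1} and Lemma~\ref{l:LH}. Thus
$0\le T^\alpha-G\le\delta^\alpha$, and so $\|T^\alpha-G\|\le\delta^\alpha$.
\end{proof}

\begin{remark}
Let $S$ be the stiffness matrix and $M_h$ the lumped mass matrix. The nodal
values of $Gf$ are obtained from the load vector by applying
$(M_h^{-1}S)^{-\alpha}M_h^{-1}$, which is a weighted geometric mean of
$M_h^{-1}$ and $S^{-1}$. The inequality $G\le T_h^\alpha$ is therefore an
instance of the monotonicity of operator means \cite{KA}.
\end{remark}

\subsection{Lumped mass method with nodal data}
It remains to account for the sampling of $f$. The function $L_hz$ in the next
proof corresponds to the quadrature error operator used for parabolic problems
in \cite{CLT}.

\begin{theorem}[{\cite[Theorem~4.2 and Remark~4.1]{HLMMP}}]\label{t:main}
Let $d\in\{1,2,3\}$, let the meshes be shape regular, and assume
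\eqref{fullreg}. Let $0<\alpha<1$, $s>d/2$ and $f\in H^s(\Omega)$. Then the
solution \eqref{uh} satisfies
\[
\|\calA^{-\alpha}f-u_h\|\le C(h^{2\alpha}+h^s)\|f\|_{H^s(\Omega)},
\]
where $C$ is independent of $h$, $f$ and $\alpha$.
\end{theorem}

\begin{proof}
Since $h\le\operatorname{diam}\Omega$, we have $h^2\le Ch^{2\alpha}$, so we
may assume $s\le2$. Put $g=\Ih f\in\widetilde V_h$ and $z=f_h-Q_hg\in V_h$.
Then
\begin{equation}\label{split}
T^\alpha f-u_h=T^\alpha(f-g)+(T^\alpha-L_h^\alpha Q_h)g-L_h^\alpha z .
\end{equation}
By \eqref{interp} and Proposition~\ref{p:exact}, the first two terms have norm
at most $C(h^s+h^{2\alpha})\|f\|_{H^s(\Omega)}$.

For the last term, let $\eta=q(g,g)^{1/2}$ and $\theta\in V_h$. Since $f_h$
and $g$ agree at the interior nodes, $(f_h,\theta)_h=(g,\theta)_h$. The
Cauchy--Schwarz inequality for the non-negative form $q$ gives
\[
(z,\theta)_h=q(g,\theta)\le\eta\,q(\theta,\theta)^{1/2}
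\le\eta\min\big\{\|\theta\|_h,\ \delta^{1/2}\|\theta\|_a\big\}.
\]
Take $\theta=z$ and $\theta=L_hz$. Since
$(z,L_hz)_h=\|L_hz\|_a^2=\|L_h^{1/2}z\|_h^2$, we obtain
\[
\|z\|_h\le\eta,\qquad\|L_h^{1/2}z\|_h\le\delta^{1/2}\eta .
\]
By Lemma~\ref{l:order}, the eigenvalues of $L_h$ are at most
$\|T\|+\delta\le C$. H\"older's inequality in a
$(\cdot,\cdot)_h$-orthonormal eigenbasis of $L_h$ now yields
\[
\|L_h^\alpha z\|\le\|L_h^\alpha z\|_h\le C\|L_h^{\alpha/2}z\|_h
\le C\|z\|_h^{1-\alpha}\|L_h^{1/2}z\|_h^{\alpha}\le Ch^\alpha\eta .
\]
The theorem follows from \eqref{eta}, since
$h^{\alpha+\min(s,1)}\le C(h^{2\alpha}+h^s)$.
\end{proof}

\subsection{Fully discrete and finite difference schemes}
Let $r_{\alpha,k}$ be the best uniform approximation of $t^\alpha$ on $[0,1]$
by rational functions with numerator and denominator of degree at most $k$,
and let $E_{\alpha,k}$ be its error. Stahl \cite{Stahl} proved that
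$E_{\alpha,k}\le C_\alpha e^{-2\pi\sqrt{k\alpha}}$. With $\lambda_1$ the
smallest eigenvalue of $\Ah$, the BURA solution of \cite{HLMMP} is
\[
w_h=\lambda_1^{-\alpha}r_{\alpha,k}(\lambda_1L_h)f_h .
\]
The final bound of \cite[Corollary~4.3]{HLMMP} follows by the spectral
argument used there.

\begin{corollary}\label{c:total}
Under the assumptions of Theorem~\ref{t:main},
\[
\|\calA^{-\alpha}f-w_h\|
\le C\big(h^{2\alpha}+h^s+e^{-2\pi\sqrt{k\alpha}}\big)\|f\|_{H^s(\Omega)},
\]
where $C$ may depend on $\alpha$ but not on $h$, $k$ or $f$.
\end{corollary}

\begin{proof}
The eigenvalues of $\lambda_1L_h$ lie in $(0,1]$, so
\[
\|u_h-w_h\|\le\|u_h-w_h\|_h\le\lambda_1^{-\alpha}E_{\alpha,k}\|f_h\|_h .
\]
Here $\lambda_1^{-1}\le\|T\|+\delta\le C$ and, with $g$ and $\eta$ as above,
\[
\|f_h\|_h^2\le\|g\|_h^2=\|g\|^2+\eta^2\le C\|f\|_{H^s(\Omega)}^2 .
\]
Combine this with Stahl's bound and Theorem~\ref{t:main}.
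\end{proof}

\begin{remark}
As observed in \cite[Corollary~4.4]{HLMMP}, these bounds apply to the
piecewise linear interpolant of a finite difference solution whenever the
difference matrix is the matrix of $\Ah$. An example is the five-point
Laplacian on a uniform grid in a square.
\end{remark}

\section{Concluding remarks}
Proposition~\ref{p:exact} depends on the mesh and on elliptic regularity only
through \eqref{order1} and \eqref{order2}, which do not involve $\alpha$. Any
$\delta>0$ for which these two inequalities hold gives the error bound
$\delta^\alpha\|f\|$, with constant one, for the lumped mass scheme with
exactly integrated data. Smoothness of $f$ enters Theorem~\ref{t:main} only
through nodal interpolation. Quasi-uniformity is not needed at any step.

\end{document}
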